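# A Noise–Purity Law for Adaptive Tomography of Structured States under Pauli Basis Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing Pauli bases adaptively can cut the cost of identifying a structured $n$-qubit state from $3^n$ copies to polynomially many. The prefix/tree family that shows this loses its polynomial protocol once each readout is wrong with a fixed probability $p>0$. We ask how large an advantage any family can keep. Among adaptively easy families with $2^n\operatorname{Tr}\rho^2\le 2^{rn}$, the largest non-adaptive cost is $\exp\big(\Theta((1-2p)^2\min\{1,r/p\})\,n\big)$, with absolute constants. An exponential advantage therefore exists at every noise rate below $1/2$, but it requires purity. For nearly maximally mixed families the advantage is polynomial. We find its exact degree and show that the prefix/tree family attains it. As $p\to0$, the best exponential base is $3-p^{\Theta(1)}$, whereas stabilizer families cannot exceed $\sqrt3+O(p)$.

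## 1 Introduction

### 1.1 Overview

Pauli basis measurements are attractive for quantum state tomography because they need no entangling gates. Goldar, Qin, Zhu, Gong, and Wakin [1] showed that adaptivity can be very powerful in this architecture. A member of their prefix/tree family can be identified from polynomially many adaptively measured copies, while fixed designs need $\Omega(3^n)$.

That separation assumes perfect readout. Its last step measures a parity of all $n$ outcomes, and independent errors of rate $p$ damp this parity by $(1-2p)^n$. This suggests a general obstruction. The correlations that a fixed design misses are those of high weight, and noise destroys exactly those.

We therefore ask: *if a family can be identified from polynomially many noisy adaptive Pauli measurements, how many non-adaptive ones can it require?*

The answer depends on purity. At low noise, each bit of purity contributes $\Theta(1/p)$ to the logarithm of the largest possible non-adaptive cost, until that logarithm reaches order $n$. The prefix/tree family has at most one bit of purity, which explains its fragility. Purer states can protect a hidden bit with an error-correcting code that is decodable only in the correct basis.

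### 1.2 Related Work

The closest works are [1] and its sequel [2]. The sequel separates adaptive local measurements from non-adaptive global single-copy measurements. We borrow its locate-then-measure protocol and its averaging over hidden Pauli frames. Both papers place the decisive signal in one high-weight Pauli string, so local noise makes their adaptive protocols exponentially costly.

Another line of work studies noise directly. Aasen and Gärttner [3] show that detector noise removes the adaptive improvement in infidelity scaling. The effect of noise on the advantage of quantum memory, and its protection by encoding, is studied in [4, 5]. We instead consider classical feedback and optimize over all state families.

Our lower bounds use ideas from wiretap coding [6] and bounded indistinguishability [7]. Binary secret sharing with perfect privacy and perfect reconstruction has a large threshold gap [8], and statistical relaxations remove it [9]. We need the leakage to decay at a specific exponential rate, close to $3^{-n}$.

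On the analytic side, complex methods for the noise operator appear in [10], and one of our upper bounds adapts van Dam's oracle interrogation [11]. Our low-noise construction uses recursive composition as in [12], with errors controlled in the spirit of [13]. It rests on the failure of $L^2$ spectral estimates in $L^1$. A related failure underlies the recent counterexample to heat smoothing [14]. We claim no priority for the qualitative phenomena in Section 6. We prove them with the power-law rate that we need.

### 1.3 Contributions and Paper Organization

We give a non-adaptive upper bound for every family and a matching construction. We also find the exact polynomial law for nearly maximally mixed states and the low-noise limit of the exponential base. Section 2 states the results, and Section 3 introduces the hard families. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats low noise, and Section 7 lists what remains open.

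## 2 Problem Setup and Main Results

### 2.1 Measurement model and protocol classes

Let $D=2^n$, fix $p\in(0,1/2)$, and put $\lambda=1-2p$. Before measurement, each qubit passes through the depolarizing channel that multiplies $X,Y,Z$ by $\lambda$. For a basis $b\in\{X,Y,Z\}^n$, this flips each coordinate of the outcome in $\{\pm1\}^n$ independently with probability $p$.

An *adaptive* protocol may choose each basis using the outcomes from earlier copies. A *non-adaptive* protocol chooses all bases in advance, possibly at random. The *uniform design* draws them independently and uniformly.

Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Structured families and success criterion

Let $\mathcal F$ be a known finite family of at least two states. Write $M_{\rm ad}(\mathcal F)$ and $M_{\rm nonad}(\mathcal F)$ for the fewest noisy copies with which a Pauli protocol of each kind identifies every member with probability at least $3/4$. Define $M_{\rm glob}\le M_{\rm nonad}$ likewise for non-adaptive protocols that may apply any POVM to each noisy copy.

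The *purity* of the family, in bits, is
$$R(\mathcal F)=\max_{\rho\in\mathcal F}\log_2(D\operatorname{Tr}\rho^2)\in[0,n].$$
For $r\in(0,1]$, define
$$\Gamma(p,r)=\sup\ \limsup_{n\to\infty}M_{\rm nonad}(\mathcal F_n)^{1/n}.$$
The supremum is over sequences with $R(\mathcal F_n)\le rn$ and $M_{\rm ad}(\mathcal F_n)\le n^{O(1)}$. Put $\Gamma(p)=\Gamma(p,1)$.

### 2.3 The prefix/tree family

The states of [1] are
$$\rho_b=\frac1D\Big(I+\sum_{k<n}\beta_kP_b^{(k)}+\alpha P_b^{(n)}\Big),\qquad P_b^{(k)}=\sigma_{b_1}\otimes\cdots\otimes\sigma_{b_k}\otimes I^{\otimes(n-k)}.$$
Suppose that $\sum_k|\beta_k|\le1/4$ and $|\alpha|$ is small. Without noise, Theorems 1 and 2 of [1] give
$$M_{\rm ad}=O\Big(\big(\alpha^{-2}+\textstyle\sum_k\beta_k^{-2}\big)\log n\Big),\qquad M_{\rm nonad}=\Omega(3^n\alpha^{-2}).\tag{1}$$
One adaptive shot can be simulated by taking a shot in every basis. The noiseless value of $\Gamma$ is therefore $3$.

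### 2.4 Main results

The first theorem limits the advantage for every family.

**Theorem 1 (Non-adaptive upper bound).** *If $M=M_{\rm ad}(\mathcal F)$ and $R=R(\mathcal F)$, then the uniform design gives*
$$M_{\rm nonad}(\mathcal F)\le Cn\exp\Big(\frac Cp\big(\lambda^2R+\log(3M)\big)\Big).$$

The second matches it, even against global single-copy measurements.

**Theorem 2 (Separation at every noise rate).** *Fix $p\in(0,1/2)$ and $r\in(0,1]$. For all large $n$ there is a family with $R\le rn$ that can be identified in two rounds from $O(\log n/(r\lambda^2))$ noisy Pauli measurements, while*
$$M_{\rm glob}\ge\exp\big(c\lambda^2\min\{1,r/p\}\,n\big).$$

**Corollary 1 (Noise–purity law).** *Uniformly over $p\in(0,1/2)$ and $r\in(0,1]$,*
$$\log\Gamma(p,r)=\Theta\big((1-2p)^2\min\{1,r/p\}\big).$$

The remaining theorems give finer information at the two extremes of purity.

**Theorem 3 (Exact degree for nearly maximally mixed families).** *Let $\gamma=1+\log3/\log(\lambda^{-2})$. If $I/2\preceq D\rho\preceq2I$ for all $\rho\in\mathcal F$, then*
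$$M_{\rm nonad}\le C\,(16M_{\rm ad})^{\gamma}\log(4|\mathcal F|).$$
*The prefix/tree family shows that $\gamma$ cannot be lowered.*

**Theorem 4 (Low-noise limit).**

*(i) For every $p$, $\ \Gamma(p)\le\frac32(2/\lambda^2)^{1-2\sqrt{p(1-p)}}$.*

*(ii) If the supremum defining $\Gamma(p)$ is restricted to families of pure or mixed stabilizer states, it is at most $\sqrt3/\lambda$.*

*(iii) For all sufficiently small $p$,*
$$3-p^{1/150}\le\Gamma(p)\le3-4\sqrt p.$$

**Informal summary.** At a fixed noise rate, $O(\log n)$ bits of purity allow only a polynomial advantage, while $\Omega(n)$ bits allow an exponential one. Any noise strictly lowers the base $3$; at one percent readout error it is below $2.7$. The loss vanishes with the noise, but stabilizer families cannot show this.

## 3 Coded Families and Intuition

### 3.1 Notation

Norms on $\{\pm1\}^n$ use the uniform measure, and distributions are identified with their densities. Write $x^S=\prod_{i\in S}x_i$ and $\hat f(S)=\mathbb E[f(x)x^S]$. For complex $w$, let
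$$T_wf=\sum_Sw^{|S|}\hat f(S)x^S.$$
Readout noise acts on densities as $T_\lambda$. For $w\in[-1,1]$, $T_w$ is a contraction on $L^1$.

For distributions with probabilities $p_o,q_o$, put $H^2=1-\sum_o\sqrt{p_oq_o}$. This quantity satisfies $H^2\ge\mathrm{TV}^2/2$ and cannot increase under data processing. Also, $1-H^2$ is multiplicative over independent samples.

### 3.2 The construction

Call two densities $\mu_+,\mu_-$ a *decodable pair* if $\mathrm{TV}(T_\lambda\mu_+,T_\lambda\mu_-)\ge1/2$. Given such a pair and $\beta\in(0,1]$, set
$$\nu_s(x)=\frac12\prod_i(1+\beta x_i)+\Big(\frac12-\frac\beta4\Big)+\frac\beta4\mu_s(x),\qquad s\in\{+,-\}.$$
A *frame* is a pair $v=(b,z)\in\{X,Y,Z\}^n\times\{\pm1\}^n$. Let $A_S$ act as $z_i\sigma_{b_i}$ on each qubit $i\in S$ and as the identity elsewhere. The *coded family* consists of the states
$$\rho_{v,s}=\frac1D\sum_S\hat\nu_s(S)A_S .$$
The eigenvalues of $\rho_{v,s}$ are $\nu_s(x)/D$, so it is a state with $\rho_{v,s}\succeq I/(4D)$. By convexity,
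$$D\operatorname{Tr}\rho_{v,s}^2\le\max\{(1+\beta^2)^n,\|\mu_s\|_2^2\}.\tag{2}$$

### 3.3 Why adaptivity helps

The first term of $\nu_s$ leaves a single-qubit breadcrumb at every site. Once these have revealed the frame, one can measure in it and decode $s$.

**Lemma 1 (Two-round recovery).** *A coded family can be identified in two rounds from $O(\log n/(\beta\lambda)^2)$ copies.*

*Proof.* First measure in the bases $X^n$, $Y^n$, and $Z^n$. Outcome $i$ has mean $z_i\lambda\hat\nu_s(\{i\})$ when its axis is $b_i$, and mean zero otherwise. Since $\hat\nu_s(\{i\})\ge\beta/4$, Hoeffding's inequality and a union bound recover $v$ with probability $7/8$ within the stated budget.

Next measure in basis $b$ and multiply the outcomes by $z$. The resulting law is $T_\lambda\nu_s$. The two candidates are at total variation distance at least $\beta/8$, so $O(\beta^{-2})$ shots determine $s$ with probability $7/8$. ∎

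The states $\rho_{v,+}$ and $\rho_{v,-}$ are at trace distance at least $\beta/8$. Our lower bounds concern these pairs, so they also apply to estimation within any trace distance below $\beta/16$.

## 4 Non-Adaptive Upper Bounds

We first reduce to a classical question about two distributions.

**Lemma 2 (Reduction to pairs).** *Let $M=M_{\rm ad}(\mathcal F)$.*

*(a) $\log(4|\mathcal F|)\le CnM$.*

*(b) Any two members have a basis $b$ whose noiseless outcome densities $P,Q$ satisfy $\|T_\lambda(P-Q)\|_1\ge1/M$.*

*(c) If one shot of the uniform design has $H^2\ge h>0$ for every pair, then $M_{\rm nonad}\le\lceil h^{-1}\log(4|\mathcal F|)\rceil$.*

*Proof.* For each random seed, the adaptive protocol has at most $2^{nM}$ outputs. Its average success probability is thus at most $2^{nM}/|\mathcal F|$, which gives (a).

The transcripts of two members are at total variation distance at least $1/2$. Coupling them shot by shot bounds this distance by $M$ times the largest one-shot distance. This gives (b).

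With $M'$ shots, a given wrong member has likelihood at least that of the true one with probability at most $(1-h)^{M'}$. A union bound gives (c). ∎

Fix a pair and a basis $b$, with noiseless densities $P,Q$. Put $g=P-Q$, and let $h$ be the pair's one-shot value of $H^2$ under the uniform design.

A uniform basis agrees with $b$ on a random set $J$ that contains each site independently with probability $1/3$. The noisy outcomes on $J$ have density $P_J=\sum_{S\subseteq J}\lambda^{|S|}\hat P(S)x^S$, and similarly $Q_J$. Data processing gives
$$h\ge\mathbb E_JH^2(P_J,Q_J)\ge\tfrac18\mathbb E_J\|P_J-Q_J\|_1^2.\tag{3}$$
Note that
$$\mathbb E_J(P_J-Q_J)=T_{\lambda/3}g,\qquad\|P_J-Q_J\|_1\ge\lambda^{|S|}|\hat g(S)|\quad(S\subseteq J).\tag{4}$$
Unless stated otherwise, $b$ is the basis from Lemma 2(b), and $f=\operatorname{sign}(T_\lambda g)$.

*Proof of Theorem 1.* Consider the polynomial $\Phi(w)=\mathbb E[f\,T_wg]$. It satisfies $\Phi(\lambda)\ge1/M$. For real $|w|\le\lambda/3$, (3) and (4) give
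$$|\Phi(w)|\le\|T_{\lambda/3}g\|_1\le\sqrt{8h}.$$

Let $\varrho=\min\{1,2\lambda\}$. Hypercontractivity [15] states that $\|T_\varrho P\|_2\le\|P\|_{1+\varrho^2}$. Jensen's inequality under the distribution $P$ gives
$$\mathbb E P^{1+\varrho^2}\le(\mathbb EP^2)^{\varrho^2}\le2^{\varrho^2R}.$$
The same holds for $Q$. Hence, for complex $|w|\le\varrho$,
$$|\Phi(w)|\le\|T_\varrho g\|_2\le2\cdot2^{4\lambda^2R}.$$

The function $\Psi(\zeta)=\Phi(\varrho\zeta)/(3\cdot2^{4\lambda^2R})$ is therefore bounded by $1$ on the unit disc and by $\sqrt h$ on $[-1/6,1/6]$. The two-constants theorem [16] gives $|\Psi(\zeta)|\le h^{\omega(\zeta)/2}$, where $\omega$ is the harmonic measure of that segment in the slit disc. Thus $|\Psi|\le h^c$ on the circle $|\zeta|=1/2$.

Hadamard's three-circles theorem now gives $|\Psi(\zeta)|\le h^{c\log_2(1/|\zeta|)}$ for $1/2\le|\zeta|\le1$. Take $\zeta=\lambda/\varrho=\max\{\lambda,1/2\}$, for which $\log_2(1/\zeta)\ge2p$. Then
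$$h^{2cp}\ge\big(3M\,2^{4\lambda^2R}\big)^{-1}.$$
Parts (a) and (c) of Lemma 2 finish the proof. ∎

*Proof of Theorem 3.* All the outcome densities lie in $[1/2,2]$. By Pinsker's inequality, the adaptive transcripts of two members have KL divergence at least $1/2$. By the chain rule, some basis $b$ has one-shot divergence at least $1/(2M)$, where $M=M_{\rm ad}$. Use this basis. Since $\mathrm{KL}\le\chi^2\le2\|T_\lambda g\|_2^2$,
$$\sum_S\lambda^{2|S|}\hat g(S)^2\ge\frac1{4M}.$$
Also $\sum_S\hat g(S)^2\le4$ and $\lambda^{2\gamma}=\lambda^2/3$. The first inequality in (3), followed by Hölder's inequality, yields
$$h\ge\frac1{16}\mathbb E_J\|P_J-Q_J\|_2^2=\frac1{16}\sum_S\Big(\frac{\lambda^2}3\Big)^{|S|}\hat g(S)^2\ge\frac14(16M)^{-\gamma}.$$
Now apply Lemma 2(c).

For optimality, take the prefix/tree family with $\alpha=1/4$ and $\beta_k=1/(4n)$. Noise changes its coefficients to $\lambda^n\alpha$ and $\lambda^k\beta_k$. By (1), $M_{\rm ad}\le n^{O(1)}\lambda^{-2n}$, while $M_{\rm nonad}=\Omega(3^n\lambda^{-2n})=\Omega(\lambda^{-2n\gamma})$. Finally, $\log|\mathcal F|=O(n)$. ∎

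*Proof of Theorem 4(i).* Put $\kappa=\frac12-\sqrt{p(1-p)}$, so that $2\sqrt{\kappa(1-\kappa)}=\lambda$. Define
$$\psi_x(y)=\prod_i\big(\sqrt{1-\kappa}+\sqrt\kappa\,x_iy_i\big).$$
Then $T_\lambda f(x)=\mathbb E_y[f(y)\psi_x(y)^2]$.

Let $\tilde\psi_x$ keep the Fourier terms in $y$ of degree at most $k=\kappa n+\sqrt{n\log(8M)}$. By Parseval and Hoeffding,
$$\|\psi_x-\tilde\psi_x\|_2^2=\Pr[\mathrm{Bin}(n,\kappa)>k]\le(8M)^{-2}.$$
The function $\phi(x)=\mathbb E_y[f(y)\tilde\psi_x(y)^2]$ has degree at most $2k$. It satisfies $|\phi|\le1$ and $|\phi-T_\lambda f|\le1/(4M)$.

Since $\|g\|_1\le2$, we get $\mathbb E[g\phi]\ge1/(2M)$. Cauchy–Schwarz then gives $\sum_{|S|\le2k}\hat g(S)^2\ge1/(4M^2)$. Using (3) and (4) with $S=J$,
$$h\ge\frac18\sum_S\frac{2^{n-|S|}}{3^n}\lambda^{2|S|}\hat g(S)^2\ge\frac1{32M^2}\Big(\frac23\Big)^n\Big(\frac{\lambda^2}2\Big)^{2k}.$$
For polynomial $M$ we have $k=\kappa n+o(n)$, and Lemma 2 applies. ∎

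*Proof of Theorem 4(ii).* Identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. For stabilizer states, $\hat P$ and $\hat Q$ are $\pm1$-valued characters on subspaces $U$ and $U'$, and vanish elsewhere. Let $U_0\subseteq U\cap U'$ be the subspace on which they agree. Then $\hat g$ is supported on $(U\cup U')\setminus U_0$, where $|\hat g|\ge1$.

Let $n/2+t$ be the smallest size of a set in this support. We claim that $t=O_p(\log(2nM))$, and we may assume $t\ge1$.

Let $K$ be the set of coordinates that lie in no member of $U_0$. For $S\in U\setminus U_0$, the sets in $S+U_0$ have average size $(n-|K|)/2+|S\cap K|$. Therefore
$$|S\cap K|\ge|K|/2+t.$$
On the other hand, the average of $|S\cap K|$ over all of $U$ is at most $|K|/2$. It follows that $[U:U_0]-1\le|K|/(2t)\le n/2$. The same holds for $U'$.

The density $P_0=\sum_{S\in U_0}\hat P(S)x^S$ does not depend on the coordinates in $K$. Grouping by cosets writes $g$ as a sum of at most $n$ terms $\pm x^SP_0$, each with $|S\cap K|\ge t$. Hence $1/M\le\|T_\lambda g\|_1\le n\lambda^t$, proving the claim.

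By (3) and (4), $h\ge\frac18(\lambda^2/3)^{n/2+t}$. Lemma 2 finishes the proof. ∎

## 5 Non-Adaptive Lower Bounds

The next lemma turns Fourier information about a decodable pair into a lower bound.

**Lemma 3 (Averaging over frames).** *For a coded family, put $g=\mu_+-\mu_-$.*

*(a) $M_{\rm glob}\ge4\big/\sum_S(2/3)^{|S|}\hat g(S)^2$.*

*(b) If $g$ depends on only $m$ coordinates, then $M_{\rm glob}\ge4\big/\big((1+\lambda^2/3)^m\max_S\hat g(S)^2\big)$.*

*(c) If $\hat g(S)=0$ for $|S|<k$, then $M_{\rm nonad}\ge1\big/\big(8\Pr[\mathrm{Bin}(n,1/3)\ge k]\big)$.*

*Proof.* For each $v$, the transcripts of $\rho_{v,+}$ and $\rho_{v,-}$ must have $H^2\ge1/8$. Given the protocol's seed, the shots are independent and the measurements do not depend on $v$. The number of copies is therefore at least $1/(8\sup\mathbb E_vH^2)$. Here $v$ is uniform, and the supremum is over allowed one-shot measurements.

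In a Pauli basis that agrees with $b$ at fewer than $k$ sites, the two outcome laws in (c) coincide. This proves (c).

For a general POVM, write each element as $Dw_o\omega_o$, where $\omega_o$ is a state and $\sum_ow_o=1$. Both outcome probabilities are at least $w_o/4$. Their difference is $\frac\beta4w_o\sum_S\lambda^{|S|}\hat g(S)\operatorname{Tr}(\omega_oA_S)$. Thus
$$H^2\le\frac1{32}\sum_ow_o\Big(\sum_S\lambda^{|S|}\hat g(S)\operatorname{Tr}(\omega_oA_S)\Big)^2.$$
Averaging over $z$ removes the cross terms. Averaging over $b$ then gives
$$\mathbb E_vH^2\le\frac1{32}\max_\omega\sum_W\Big(\frac{\lambda^2}3\Big)^{|\operatorname{supp}W|}\hat g(\operatorname{supp}W)^2\operatorname{Tr}(\omega W)^2,$$
where $W$ ranges over Pauli strings.

Every reduced state of $\omega$ has purity at most one, so $\sum_{\operatorname{supp}W\subseteq S}\operatorname{Tr}(\omega W)^2\le2^{|S|}$. This gives (a). For (b), average the same inequality over a random $S$ that contains each of the $m$ coordinates independently with probability $\lambda^2/3$. ∎

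We will twice use the following observation. A nonzero function $g_0$ of mean zero defines densities $\mu_\pm=2\max\{\pm g_0,0\}/\|g_0\|_1$. They have disjoint supports, and their difference is a multiple of $g_0$.

*Proof of Theorem 2.* Take $\beta=\sqrt{r/2}$. By (2) and Lemma 1, it suffices to find a decodable pair with $\|\mu_\pm\|_2^2\le2^{rn}$ for which Lemma 3 gives the bound.

*Case $p>1/1600$.* Let $m=\lfloor rn\rfloor$ and $N=\lceil e^{\lambda^2m/2}\rceil$. Draw two independent lists of $N$ uniform strings in $\{\pm1\}^m$. Let $\mu_\pm$ sample the first $m$ coordinates from the corresponding list and the rest uniformly. Then $\|\mu_\pm\|_2^2\le2^m$.

Shannon's random coding theorem [17] says that independent uniform codewords, at a rate below the capacity of the binary symmetric channel, have expected average decoding error tending to zero. In nats, the capacity is
$$\sum_{j\ge1}\frac{\lambda^{2j}}{2j(2j-1)}>\frac{\lambda^2}2.$$
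The pair is therefore decodable with probability tending to one.

For nonempty $S\subseteq[m]$, $\hat g(S)$ is a sum of $2N$ independent signs divided by $N$. Hoeffding's inequality and a union bound give $\max_S\hat g(S)^2\le4m/N$, except with probability $2(2/e)^m$. Fix lists with both properties. For large $n$, Lemma 3(b) gives
$$M_{\rm glob}\ge\frac{N}{m(1+\lambda^2/3)^m}\ge e^{\lambda^2rn/6}.$$
This suffices because $r\ge(r/p)/1600$.

*Case $p\le1/1600$.* Let $\ell=\lfloor1/(40p)\rfloor\ge40$ and $m=\min\{\lfloor rn\rfloor,\lfloor n/\ell\rfloor\}$. A Hamming ball of radius $m/10$ in $\{\pm1\}^m$ has size $V\le2^{0.47m}$. Greedy packing gives a code with distance greater than $m/10$ and at least $2^m/V>V$ words. By dimension counting, some nonzero $g_0$ supported on this code has $\hat g_0(S)=0$ for all $|S|\le m/10$.

Choose $m$ disjoint blocks of $\ell$ coordinates, and let $y(x)$ list their parities. Take the pair defined by $g_0(y(x))$. Again $\|\mu_\pm\|_2^2\le2^m$.

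Noise flips the parities independently, each with probability at most $\ell p\le1/40$. With probability tending to one, fewer than $m/20$ flip. The nearest codeword then reveals $s$, so the pair is decodable.

The coefficient $\hat g(S)$ vanishes unless $S$ is a union of more than $m/10$ blocks, and always $|\hat g(S)|\le2$. Lemma 3(a) gives
$$M_{\rm glob}\ge2^{-m}(3/2)^{\ell m/10}\ge e^{\ell m/50}.$$
Finally, $\ell m\ge(1-o(1))\min\{1,r/(80p)\}\,n$. ∎

*Proof of Corollary 1.* Theorem 2 gives the lower bound. Theorem 1 and the simulation bound $M_{\rm nonad}\le3^nM_{\rm ad}$ give
$$\log\Gamma(p,r)\le\min\{\log3,\ C\lambda^2r/p\}.$$
If $p\le1/4$, then $\lambda^2\ge1/4$. If $p>1/4$, then $r/p\le4\min\{1,r/p\}$. The upper bound follows in both cases. ∎

## 6 Approaching Base Three at Low Noise

In view of Lemma 3(c), we want a decodable pair whose difference has Fourier degrees only near $n$. Multiplication by $x_1\cdots x_n$ exchanges degrees $k$ and $n-k$. We therefore seek a low-degree polynomial whose $L^1$ mass lies almost entirely on an error-correcting code.

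Call $(x,x')$ a *$\tau$-pair* if $x$ is uniform and $x'$ flips each coordinate of $x$ independently with probability $\tau$.

**Lemma 4 (A sensitive polynomial of low degree).** *There is an absolute $a<148/149$ with the following property. For each $\tau\in(0,1/2]$, some real polynomial $q$ on a cube has $\|q\|_1=1$ and degree at most $C\tau^{-a}$, and satisfies*
$$\mathbb E\sqrt{|q(x)q(x')|}\le1-c$$
*on every $\tau'$-pair with $\tau\le\tau'\le1/2$.*

*Proof. Step 1: the base function.* Let $L=200001$. On $\{\pm1\}^L$ put
$$u(x)=\exp\Big(\frac{i\pi}8\sum_jx_j\Big),\qquad F=\sqrt2\operatorname{Im}u^2.$$
Since $L$ is odd, $F$ takes values in $\{\pm1\}$. It is an odd function, so it has mean zero.

Let $\tilde u$ be the part of $u$ of degree at most $L/6$. Since $1/6-\sin^2(\pi/8)>1/50$, Hoeffding's inequality gives
$$\|u-\tilde u\|_2^2=\Pr\big[\mathrm{Bin}(L,\sin^2\tfrac\pi8)>L/6\big]\le e^{-160}.$$
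Thus $\tilde F=\sqrt2\operatorname{Im}\tilde u^2$ has degree at most $L/3$ and $\|\tilde F\|_1\le2$. By Cauchy–Schwarz, $\|F-\tilde F\|_1\le2\sqrt2e^{-80}<2^{-99}$.

*Step 2: degree under composition.* Let $\epsilon=2^{-49}$. Say that $f$ has *order $d$* if, for each integer $j\ge1$, some $f_j$ of degree at most $jd$ satisfies $\|f-f_j\|_1\le\epsilon^j$. Write $F\circ f$ for $F$ applied to $L$ copies of $f$ on disjoint blocks $x^{(1)},\dots,x^{(L)}$.

We claim that if $f$ is $\pm1$-valued with mean zero and order $d$, then $F\circ f$ has order $5Ld/12$.

Put $u_0=f_1$ and $u_t=f_{t+1}-f_t$ for $t\ge1$. Then $f=\sum_tu_t$, with $\deg u_t\le(t+1)d$ and $\|u_t\|_1\le2\epsilon^t$. For $E\in\{F,\tilde F\}$, expand
$$E\circ f=\sum_S\hat E(S)\sum_{(t_i)_{i\in S}}\prod_{i\in S}u_{t_i}(x^{(i)}).$$
Discard the terms with $\sum_it_i>jL/12$. What remains has degree at most $(\deg E+jL/12)d$. The blocks are independent and $|\hat E(S)|\le2$, so the discarded part has $L^1$ norm at most
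$$2\cdot2^L\,(2\epsilon)^{jL/12}\Big(\sum_{t\ge0}2\cdot2^{-t}\Big)^L=2^{1+3L-4jL}\le2^{1-jL}.$$

Take $E=\tilde F$ for $j=1,2$, and $E=F$ for $j\ge3$. In each case the degree is at most $5jLd/12$. The values of $f$ on the blocks are independent uniform signs, so replacing $F$ by $\tilde F$ adds an error below $2^{-99}$. The total error is at most $\epsilon^j$, which proves the claim.

Let $F_0(x)=x_1$ and $F_{k+1}=F\circ F_k$. Then $F_k$ has mean zero and order $(5L/12)^k$.

*Step 3: sensitivity under composition.* We have $\hat F(S)^2=2^{1-L}$ for odd $|S|$, and $\hat F(S)=0$ otherwise. Hence $F$ changes value on a $\tau$-pair with probability
$$\Lambda(\tau)=\tfrac12\big(1-(1-\tau)^L+\tau^L\big).$$
This is an increasing map of $[0,1/2]$ to itself. It is at least $9L\tau/20$ for $\tau\le\tau_0:=1/(5L)$.

All the $F_k$ have mean zero, so the corresponding probability for $F_k$ is the $k$-fold iterate of $\Lambda$. By induction, this is at least $\min\{\tau_0,(9L/20)^k\tau\}$.

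Choose the least $k\ge0$ with $(9L/20)^k\tau\ge\tau_0$. Then $(9L/20)^k\le1/\tau$. Therefore $F_k$ has order $\tau^{-a}$, where
$$a=\frac{\log(5L/12)}{\log(9L/20)},\qquad1-a=\frac{\log1.08}{\log90000.45}>\frac1{149}.$$

*Step 4: the polynomial.* For $\tau\le\tau'\le1/2$, a $\tau'$-pair satisfies
$$\mathbb E\sqrt{(1+F_k(x))(1+F_k(x'))}=1-\Pr[F_k(x)\ne F_k(x')]\le1-\tau_0.$$
Let $\xi=\tau_0/10$. Step 2 supplies $q_0$ of degree at most $C\tau^{-a}$ with $\|q_0-1-F_k\|_1\le\xi^2$. Then $\|\sqrt{|q_0|}-\sqrt{1+F_k}\|_2\le\xi$, so
$$\mathbb E\sqrt{|q_0(x)q_0(x')|}\le1-\tau_0+2\xi+\xi^2.$$
Since $\|q_0\|_1\ge1-\xi^2$, the polynomial $q=q_0/\|q_0\|_1$ works with $c=\tau_0/2$. ∎

We now use random copies of these polynomials in the way that a linear code uses parity checks.

**Lemma 5 (Concentration on a code).** *For $\theta\in(0,1/8]$ and $n\ge1/\theta$, there is a nonzero real polynomial $G$ on $\{\pm1\}^n$ with*
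$$\deg G\le C\theta^{1-a}\log(1/\theta)\,n$$
*such that a code of distance greater than $\theta n$ carries all but a $2/n$ fraction of $\sum_x|G(x)|$.*

*Proof.* A *random copy* of $q$ is $x\mapsto q(e_1x_{i_1},e_2x_{i_2},\dots)$, where the indices in $[n]$ and the signs $e_t$ are all independent and uniform. This substitution does not increase degree. If fixed strings $x,x'$ are at distance $k$, the two argument lists form a $(k/n)$-pair.

For each $j\ge0$ with $\tau_j=2^j/n\le\theta$, take the polynomial of Lemma 4 at scale $\tau_j$. With $c$ as in that lemma, draw
$$t_j=\lceil6c^{-1}n\tau_j\log(1/\tau_j)\rceil$$
independent random copies of it. Let $G$ be the product of all copies at all scales. Its degree is at most $C\sum_jt_j\tau_j^{-a}$, and summing over the dyadic scales gives the stated bound.

By independence, $\mathbb E|G(x)|=1$. Suppose that $x,x'$ are at distance at most $\theta n$, and that this distance lies in $[2^j,2^{j+1})$. Each factor at scale $j$ contributes at most $1-c$ to $\mathbb E\sqrt{|G(x)G(x')|}$. Every other factor contributes at most $1$, by Cauchy–Schwarz. This expectation is thus at most $\tau_j^{6n\tau_j}$.

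For each $x$, there are at most $(e/(2\tau_j))^{2n\tau_j}\le\tau_j^{-4n\tau_j}$ such strings $x'$. Also $\tau_j^{2n\tau_j}\le n^{-2}$, and there are at most $n$ scales. Hence the sum below has expectation at most $2^n/n$. Some realization therefore satisfies
$$\sum_{x}\ \sum_{x':\,0<\operatorname{dist}(x,x')\le\theta n}\sqrt{|G(x)G(x')|}<\frac2n\sum_x|G(x)|.\tag{5}$$
In particular, $G\ne0$.

Let the code consist of those $x$ at which $|G|$ is strictly larger than at every other point within distance $\theta n$. Its minimum distance exceeds $\theta n$. Each $x$ outside the code contributes at least $|G(x)|$ to the left side of (5). ∎

*Proof of Theorem 4(iii).* Part (i) gives $\Gamma(p)\le3-(6\log2)\sqrt p+O(p)$, and $6\log2>4$.

For the lower bound, apply Lemma 5 with $\theta=4p$. Then $\deg G\le\delta n$, where $\delta=Cp^{1-a}\log(1/p)$. For small $p$ we have $\delta<1$. The function $g_0=x_1\cdots x_n\,G$ has no Fourier coefficient of degree below $(1-\delta)n$. In particular, it has mean zero and defines a pair $\mu_\pm$.

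Each of $\mu_\pm$ puts mass at most $4/n$ outside the code. With probability tending to one, noise flips fewer than $2pn=\theta n/2$ coordinates. The sign of $g_0$ at the nearest codeword then reveals $s$. The pair is thus decodable for large $n$, and Lemma 1 with $\beta=1$ gives $M_{\rm ad}=O(\log n)$.

Moreover,
$$\Pr[\mathrm{Bin}(n,1/3)\ge(1-\delta)n]\le(e/\delta)^{\delta n}3^{-(1-\delta)n}.$$
Lemma 3(c) now yields
$$\Gamma(p)\ge3(3e/\delta)^{-\delta}=3-O\big(p^{1-a}\log^2(1/p)\big).$$
Since $1-a>1/149$, this exceeds $3-p^{1/150}$ for sufficiently small $p$. ∎

## 7 Discussion and Future Directions

Noise defeats the prefix/tree protocol because its states are close to maximally mixed. By Theorem 3, no rearrangement of breadcrumbs within that class can restore an exponential advantage. With extensive purity, a single round of feedback restores it at every noise rate below $1/2$.

We have not found the exact function $\Gamma(p,r)$. Corollary 1 determines its logarithm only up to absolute constants. Theorem 4 shows that $3-\Gamma(p)$ lies between two powers of $p$, but leaves the exponent between $1/150$ and $1/2$. We have not optimized $1/150$, and that lower bound becomes useful only at extremely small noise rates.

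Our results concern copies rather than computation. It remains open whether a family with constant matrix-product bond dimension, like the prefix/tree family, can keep an exponential advantage under noise.
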